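# The Rate of Greedy Approximation from Digit Dictionaries

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The error of a greedy algorithm is usually estimated by bounding the effect of one step and iterating. This can be wasteful, since the residual of a worst-case vector need not be a worst-case vector. We study whether anything is lost in this way for the digit dictionaries in $\mathbb R^n$ introduced by DeVore and Temlyakov [DT2].

Let $1\le p<\infty$, let $B_p^n$ be the unit ball of $\ell_p^n$, and let $\mathcal D\subset\mathbb R^n$ be a dictionary. The *$\ell_p$-greedy algorithm* starts from $x^0:=x$ and sets $x^m:=x^{m-1}-cg$, where $c\in\mathbb R$ and $g\in\mathcal D$ minimize $\|x^m\|_p$. For $p=2$ this is matching pursuit. Because of ties, the algorithm may have several realizations. We put

$$
\overline\gamma_m^p(\mathcal D):=\sup_{x\in B_p^n}\sup\|x^m\|_p,\qquad
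\underline\gamma_m^p(\mathcal D):=\sup_{x\in B_p^n}\inf\|x^m\|_p,
$$

where the inner supremum and infimum run over realizations. An assertion about $\gamma_m^p$ refers to both quantities.

The dictionary $\mathcal V_M$ consists of all vectors whose coordinates are midpoints of the $M$ equal subintervals of $[-1,1]$. Thus, up to scaling, $\mathcal V_3=\{-1,0,1\}^n$. DeVore and Temlyakov proved that

$$
\overline\gamma_m^p(\mathcal V_3)\le\exp\Big(-\frac{m}{C\ln n}\Big),\qquad p=1,2. \tag{1.1}
$$

They also showed that the error can remain above $1/2$ for a number of steps proportional to $\ln n$. This leaves open the possibility that the algorithm accelerates afterwards. Indeed, in the first of their $\ell_1$ examples the residual vanishes after $O(\ln n)$ steps. To our recollection, the correct order in both $m$ and $n$ is among the open problems of the survey [T], although we have not checked the wording there.

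We show that in the worst case there is no acceleration. Let $1<p<\infty$, $M\ge2$ and $n\ge C_0M^p$. We prove in Sections 2–4 that, **for every $m\ge1$**,

$$
\ln\frac1{\gamma_m^p(\mathcal V_M)}\asymp
\begin{cases}
m\,\dfrac{\ln M}{\ln n},& M\text{ odd},\\[2ex]
m\,\Big(\dfrac{M^p}{n}\Big)^{1/(p-1)},& M\text{ even}.
\end{cases} \tag{1.2}
$$

Here $C_0$ and the implied constants depend only on $p$. Each lower estimate is given by one vector, on which every step of every realization is slow. For odd $M$, the lower estimate remains true if all real numbers between the smallest and the largest positive digit, and their negatives, are admitted as digits.

The case $p=1$ needs a different construction. We prove in Section 5 that, for $n\ge2$,

$$
\ln\frac1{\overline\gamma_m^1(\mathcal V_3)}\asymp\frac m{\ln n}\quad(m\ge1),\qquad
\ln\frac1{\underline\gamma_m^1(\mathcal V_3)}\asymp\frac m{\ln n}\quad(1\le m<n), \tag{1.3}
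$$

whereas $\underline\gamma_m^1(\mathcal V_3)=0$ for $m\ge n$. In Section 6 we show that recomputing all coefficients by least squares does not help. For $\mathcal V_3$ and $m\le\min(n^{1-\epsilon},n/8)$, the orthogonal greedy algorithm also has the order (1.1), with constants depending on $\epsilon>0$. We do not determine the best constants in these exponents.

Sharp lower estimates for greedy algorithms are known in another setting, in which the target lies in a convex hull and the dictionary is designed to be unfavorable (see [DT1; KS; SX]). Here the dictionary is prescribed. For $M=p=2$, the upper estimate contained in (1.2) appears in [GYZC]. We take from [DT2] the idea of spreading a vector over $\ln n$ scales, and from [DMA] the view of the renormalized residuals as a dynamical system. Our main task is to prevent the scales from ever disappearing.

Two examples explain the meaning of (1.2) and the idea of its proof.

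**I.** For $M\ge3$, the $\ell_\infty$-greedy algorithm approximates every $x\in B_p^n$ with $\ell_p$ error at most $n^{1/p}M^{-m}$ [DT2, Theorem 4.1]. It therefore reaches accuracy $\epsilon\le1/2$ in $O((\ln n+\ln\frac1\epsilon)/\ln M)$ steps. For odd $M$ in the range of (1.2), the $\ell_p$-greedy algorithm needs order $(\ln n\cdot\ln\frac1\epsilon)/\ln M$ steps. Optimizing each step in the norm of interest replaces a sum by a product.

**II.** Let $p=2$, $\mathcal D=\mathcal V_3$, and $x=(2,1,1,0,\dots,0)$. The best one-term approximations supported on one, two and three coordinates lower $\|x\|_2^2$ by $4$, $9/2$ and $16/3$, and larger supports do worse than the last of these. Hence $x^1=\frac13(2,-1,-1,0,\dots,0)$, and $\|x^m\|_2=3^{-m}\|x\|_2$ for all $m$. In particular, for $p=2$ and $M=3$ the relation (1.2) extends to all $n\ge3$. We shall show that such self-reproducing patterns are stable enough for $\ln n$ of them to coexist.

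Greedy steps with sign or ternary vectors are used in network compression [GYZC] and in vector search [ZPR]. Our estimates concern the worst case and make no claim about typical data in these applications.

## 2. UPPER ESTIMATES FOR PRODUCT DICTIONARIES

For $Q\ge1$, let $\Xi_Q:=\{0\}\cup\{t:1\le|t|\le Q\}$. An *alphabet of range $Q$* is a closed set $\Xi=-\Xi$ with $\{1,Q\}\subset\Xi\subset\Xi_Q$. After scaling, $\mathcal V_M=\Xi^n$, where

$$
\Xi=\{0,\pm1,\dots,\pm Q\}\ \text{ if }M=2Q+1,\qquad
\Xi=\{\pm1,\pm3,\dots,\pm Q\}\ \text{ if }M=Q+1\text{ is even}.
$$

A greedy step for $\Xi^n$ chooses a coefficient $c\ge0$ which maximizes the *gain*

$$
\Gamma_x(c):=\sum_{i=1}^n\big(|x_i|^p-\operatorname{dist}(|x_i|,c\,\Xi)^p\big).
$$

The coordinates of the residual have moduli $\operatorname{dist}(|x_i|,c\,\Xi)$. Hence only moduli matter, and their order is irrelevant. If $0\in\Xi$, every term of the gain is nonnegative and no modulus ever increases.

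Throughout, $C$ denotes a positive constant which depends at most on $p$ and may change from line to line. We first extend the argument for (1.1).

**THEOREM 2.1.** *Let $1\le p<\infty$. Let $\Xi$ be an alphabet of range $Q$ such that*

$$
0\in\Xi,\qquad \Xi\cap[t/2,t]\ne\emptyset\quad\text{for }1\le t\le2Q. \tag{2.1}
$$

*If $n\ge2Q$, then*

$$
\overline\gamma_m^p(\Xi^n)\le\exp\Big(-\frac{m\ln(2Q)}{12p\ln n}\Big),\qquad m=1,2,\dots.
$$

*Proof.* Let $\|x\|_p=1$. The moduli smaller than $(2n)^{-1/p}$ contribute at most $1/2$ to $\|x\|_p^p$. The remaining ones lie in $J\le3\ln n/\ln(2Q)$ intervals of the form $[c,2Qc]$. One of these intervals contributes at least $1/(2J)$. On it, (2.1) gives $\operatorname{dist}(t,c\,\Xi)\le t/2$. Thus $\Gamma_x(c)\ge(1-2^{-p})/(2J)\ge1/(4J)$, and iteration proves the theorem. ■

## 3. LOWER ESTIMATES FOR THE $\ell_p$-GREEDY ALGORITHM, $1<p<\infty$

In this section, $1<p<\infty$ and $\Xi$ is any alphabet of range $Q$ which contains $0$. We use blocks with two moduli whose ratio slightly exceeds $Q$. No single term can fit both moduli, and the best compromise nearly restores their ratio.

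Let $\omega:=(3/2)^{p-1}$ and $I:=[1.4,1.6]$. For $r\in I$, define

$$
f_r(s):=(r-s)_+^p+\omega\min\{1,(s-1)_+\}^p,\qquad s\ge0.
$$

This function decreases on $[0,1]$, is strictly convex on $[1,r]$, is nondecreasing on $[r,\infty)$, and is constant for $s\ge2$. Its only minimizer is $s_r:=(2r+3)/5$, which solves $r-s=\frac32(s-1)$. By compactness, there is $\delta=\delta(p)>0$ such that

$$
f_r(s)\le f_r(s_r)+\delta\quad\Longrightarrow\quad|s-s_r|\le10^{-3},\qquad r\in I. \tag{3.1}
$$

Put $\Phi(r):=r^p+\omega-f_r(s_r)$. Since $0\le f_r(s_r)\le f_r(1)=(r-1)^p$, we have

$$
1+\omega\le\Phi(r)\le1.6^p(1+\omega). \tag{3.2}
$$

Let $0<\eta\le10^{-4}$, and set

$$
\theta:=\eta Q^{-2},\quad h_k:=\theta^{k-1},\quad\Omega:=Q^p/\eta,\quad
u_k:=\lceil\Omega(Qh_k)^{-p}\rceil,\quad v_k:=\lceil\omega\Omega h_k^{-p}\rceil.
$$

Then

$$
1\le u_k(Qh_k)^p/\Omega\le1+\eta,\qquad\omega\le v_kh_k^p/\Omega\le\omega+\eta. \tag{3.3}
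$$

A *block vector* has $K$ disjoint blocks of coordinates and vanishes outside them. Block $k$ consists of $u_k$ coordinates of modulus $Qh_k\alpha_k$ and $v_k$ coordinates of modulus $h_k\beta_k$, where $\alpha_k,\beta_k>0$. We write $r_k:=\alpha_k/\beta_k$ and $\mu:=\max_k\beta_k$. The vector is *admissible* if $r_k\in I$ and $\beta_k\ge\mu/20$ for all $k$.

**LEMMA 3.1.** *Let $\eta$ be sufficiently small, depending only on $p$. Every greedy step for $\Xi^n$ takes an admissible vector $y$ to a block vector $y'$, and there is an index $k$ (the selected block) with the following properties.*

(i) $\beta_k\ge\mu/2$, $\ \beta_k/7\le\beta_k'\le\beta_k/4$, *and* $|r_k'-3/2|\le1/50$.

(ii) *For $j<k$, each of $\alpha_j,\beta_j$ decreases by an amount in $[0,2Q\theta^{k-j}\beta_k]$.*

(iii) *The blocks $j>k$ are unchanged.*

(iv) $\|y\|_p^p-\|y'\|_p^p\le C\Omega\mu^p$.

*Proof.* The constants $C$ in this proof do not depend on $\eta$. We first take $\Xi=\Xi_Q$. Write $T_c(t):=\operatorname{dist}(t,\{0\}\cup[c,Qc])$, and let $\Omega\Gamma_j(c)$ be the contribution of block $j$ to the gain. If $c=h_j\beta_js$, then

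$$
T_c(Qh_j\alpha_j)\ge Qh_j\beta_j(r_j-s)_+,\qquad
T_c(h_j\beta_j)\ge h_j\beta_j\min\{1,(s-1)_+\},
$$

with equality in both when $1\le s\le r_j$. By (3.3),

$$
\Gamma_j(c)\le\beta_j^p\big(r_j^p+\omega-f_{r_j}(s)\big)+C\eta\mu^p,\qquad
\max\Gamma_j\ge\beta_j^p\Phi(r_j). \tag{3.4}
$$

Now let $c$ maximize the total gain, which is then positive. The moduli in block $j$ are at most $2Q\mu h_j$, so this block is unchanged if $c\ge4Q\mu h_j$. Hence there is a largest $k$ with $c<4Q\mu h_k$, and (iii) holds.

For $j<k$, we use $t^p-T_c(t)^p\le pQc\,t^{p-1}$ and (3.3) to obtain

$$
\Gamma_j(c)\le CQc\,\mu^{p-1}/h_j\le CQ^2\theta^{k-j}\mu^p.
$$

The sum of these bounds over $j<k$ is at most $C\eta\mu^p$. Write $c=h_k\beta_ks$. By (3.4) and the maximality of $c$, for every $j$ we have

$$
\beta_j^p\Phi(r_j)\le\frac{\Gamma_y(c)}\Omega
\le\beta_k^p\Big(\Phi(r_k)-f_{r_k}(s)+f_{r_k}(s_{r_k})\Big)+C\eta\mu^p. \tag{3.5}
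$$

This proves (iv). Taking $j$ with $\beta_j=\mu$ and using (3.2), we find that $\beta_k\ge\mu/2$ when $\eta$ is small. Taking $j=k$ then gives $f_{r_k}(s)-f_{r_k}(s_{r_k})\le C\eta\le\delta$.

It follows from (3.1) that $|s-s_{r_k}|\le10^{-3}$. Since $s_{r_k}-1=\frac25(r_k-1)$, we have $1/7\le s-1\le1/4$, and in particular $1<s<r_k$. Therefore

$$
\beta_k'=\beta_k(s-1),\qquad\alpha_k'=\beta_k(r_k-s),\qquad
\Big|r_k'-\frac32\Big|=\frac{5|s-s_{r_k}|}{2(s-1)}\le\frac1{50}.
$$

This proves (i).

For $j<k$, we have $Qc\le2Qh_k\beta_k\le2\eta\mu h_j<h_j\beta_j$. All moduli in block $j$ thus decrease by exactly $Qc$. Hence $\beta_j$ decreases by $Qc/h_j$ and $\alpha_j$ by $c/h_j$, which proves (ii).

We have also shown that, for any maximizer $c$, no modulus of $y$ lies in $(c,Qc)$. Consider now a general $\Xi$. Its gain nowhere exceeds the gain for $\Xi_Q$. Since $0,1,Q\in\Xi$, the two alphabets give the same residual moduli at every maximizer for $\Xi_Q$. They therefore have the same maximizers, and the lemma holds for $\Xi$. ■

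**THEOREM 3.1.** *Let $1<p<\infty$, and let $\Xi$ be an alphabet of range $Q$ containing $0$. There is $C_0=C_0(p)$ such that, for $n\ge C_0Q^p$, some $x\ne0$ satisfies*

$$
\|x^m\|_p\ge\exp\Big(-\frac{C\ln(2Q)}{\ln n}\Big)\|x^{m-1}\|_p,\qquad m=1,2,\dots,
$$

*for every realization of the $\ell_p$-greedy algorithm for $\Xi^n$.*

*Proof.* Fix $\eta$ as in Lemma 3.1. For a suitable $C_0\ge2$, the $K$ blocks occupy at most $C_0Q^p\theta^{-p(K-1)}$ coordinates. Take the largest $K$ for which this number does not exceed $n$. Then $K\ge1$ and $\ln n\le CK\ln(2Q)$.

Let $x$ be the block vector with $\alpha_k=3/2$ and $\beta_k=1$ for all $k$. We prove by induction that all residuals are admissible. Suppose that $x^0,\dots,x^{m-1}$ are admissible, and fix $j$. Let $l\le m$ be the last step which selected block $j$, and put $\mu_*:=\mu(x^{l-1})$. If there is no such step, put $l:=0$ and $\mu_*:=1$. In either case, the parameters of $x^l$ satisfy

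$$
\beta_j\ge\mu_*/14,\qquad|r_j-3/2|\le1/50.
$$

From then on, every $\beta_k$ is at most $\mu_*$, never increases, and is divided by at least $4$ whenever block $k$ is selected. By (ii) and (iii), the total decrease of each of $\alpha_j,\beta_j$ in steps $l+1,\dots,m$ is at most

$$
\sum_{k>j}2Q\theta^{k-j}\mu_*\Big(1+\frac14+\frac1{16}+\cdots\Big)\le6\eta\mu_*.
$$

Since $\eta\le10^{-4}$, the parameters of $x^m$ satisfy $r_j\in I$ and

$$
\beta_j\ge\mu_*/20\ge\mu(x^{m-1})/20\ge\mu(x^m)/20. \tag{3.6}
$$

This completes the induction.

By (3.3) and (3.6), $\|x^m\|_p^p\ge\Omega K(\mu(x^{m-1})/20)^p$. Comparison with (iv) gives

$$
\|x^{m-1}\|_p^p\le(1+C/K)\|x^m\|_p^p,
$$

and the theorem follows. ■

**COROLLARY 3.1.** *Let $1<p<\infty$ and $n\ge C_0Q^p$. For every alphabet $\Xi$ of range $Q$ satisfying* (2.1),

$$
\ln\frac1{\gamma_m^p(\Xi^n)}\asymp\frac{m\ln(2Q)}{\ln n},\qquad m=1,2,\dots.
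$$

*Proof.* Combine Theorems 2.1 and 3.1. ■

*Remark 3.1.* The corollary contains the odd case of (1.2). When $Q$ is a power of two, it also applies to $\{0,\pm1,\pm2,\pm4,\dots,\pm Q\}$. This alphabet of $O(\ln(2Q))$ digits thus gives the same order as the whole of $\Xi_Q$.

## 4. THE DICTIONARIES $\mathcal V_M$ FOR EVEN $M$

When $0$ is not a digit, a single block already slows the algorithm down by a power of $n$.

**THEOREM 4.1.** *Let $1<p<\infty$, let $M=Q+1$ be even, and suppose that*

$$
\rho:=\big((n-1)Q^{-p}\big)^{1/(p-1)}>1.
$$

*Then*

$$
\Big(\frac{\rho-1}{\rho+1}\Big)^m\le\underline\gamma_m^p(\mathcal V_M)\le\overline\gamma_m^p(\mathcal V_M)\le\exp\Big(-\frac m{C\rho}\Big),\qquad m=1,2,\dots.
$$

*Proof.* For $t\ge c>0$, let $d$ be the largest element of $c\,\Xi$ not exceeding $t$. Then $d\ge\frac13\min(t,Qc)$ and $t^p-(t-d)^p\ge dt^{p-1}$. For $0\le t<c$, we have $\operatorname{dist}(t,c\,\Xi)\le c$. In both cases,

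$$
t^p-\operatorname{dist}(t,c\,\Xi)^p\ge\tfrac13\min(t,Qc)\,t^{p-1}-c^p.
$$

Let $\|x\|_p=1$, and choose $c$ so that $c^{p-1}=Q/(6n)$. Then $Qc\le1$, and so $\min(t,Qc)\ge Qct$ for $0\le t\le1$. Hence

$$
\Gamma_x(c)\ge Qc/3-nc^p=Qc/6\ge1/(C\rho).
$$

Iteration gives the upper estimate.

For the lower estimate, take $x=(Q\rho,1,\dots,1)$. The $p$th power of the error for the coefficient $c$ is at least

$$
Q^p\big[(\rho-c)_+^p+\rho^{p-1}(c-1)_+^p\big],
$$

with equality for $1\le c\le\rho$. The only minimizer of this expression is $c=2\rho/(\rho+1)\in(1,\rho)$. The resulting moduli $Q(\rho-c)$ and $c-1$ are those of $x$ multiplied by $(\rho-1)/(\rho+1)$. The same step therefore repeats indefinitely. ■

If $n\ge C_0M^p$ with $C_0$ large, then $\rho\ge2$ and $\rho\asymp(n/M^p)^{1/(p-1)}$. This gives the even case of (1.2).

*Remark 4.1.* If $p=1$, $M$ is even and $n>M$, then $\gamma_m^1(\mathcal V_M)=1$ for all $m$. Indeed, for $x=(1,0,\dots,0)$, every $c>0$ gives an error of at least $1-Qc+(n-1)c>1$.

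## 5. THE $\ell_1$-GREEDY ALGORITHM FOR THE DICTIONARY $\mathcal V_3$

In $\ell_1$ the best coefficient is a median, and the two-level blocks of Section 3 can collapse. We shall instead run the algorithm backwards. The gain is now

$$
\Gamma_x(s)=\sum_{i=1}^n\min\{s,(2|x_i|-s)_+\}.
$$

Let $W(x):=\max_s\Gamma_x(s)$, and let $x^*$ be the decreasing rearrangement of the moduli of $x$. Since $\Gamma_x(x_i^*)\ge ix_i^*$, we have

$$
x_i^*\le W(x)/i,\qquad\|x\|_1\le(1+\ln n)W(x). \tag{5.1}
$$

*Remark 5.1.* The function $\Gamma_x$ is convex between consecutive points of $\{0,|x_1|,\dots,|x_n|\}$. Beyond the largest of them, it decreases strictly until it vanishes. Thus, for $x\ne0$, its maximum is attained at a nonzero modulus of $x$. If only one of the distinct moduli attains the maximum, then this modulus is the only maximizer.

The next lemma shows that any vector with $N$ nonzero coordinates can be preceded by order $\ln N$ greedy steps at the cost of a constant factor in $W$, provided there is room for the new coordinates. Put $A:=300$ and $L:=8A$.

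**LEMMA 5.1.** *Let $e\in\{0,1\}$ and $K\ge1$. Suppose that $y\in\mathbb R^n$ has exactly $N$ nonzero coordinates, where $2KL^{K-1}\le N\le n-eK$. Then there is a vector $x$ with exactly $N+eK$ nonzero coordinates such that*

$$
W(x)=2A\,W(y),\qquad(x^K)^*=y^*.
$$

*The last equality holds for some realization if $e=0$, and for every realization if $e=1$.*

*Proof.* We may assume that $W(y)=1$. Put $j_k:=KL^{K-k}$ and $w_k:=A(1+k/K)$. Starting from $y^{(0)}:=y$, we construct vectors $y^{(1)},\dots,y^{(K)}=x$ and numbers $0<c_k\le2A/j_k$ with the following properties:

- $W(y^{(k)})=w_k$.
- The $j_k$ largest moduli of $y^{(k)}$ are $y_i^*+c_1+\dots+c_k$, $1\le i\le j_k$.
- The coefficient $c_k$ is a greedy choice for $y^{(k)}$, unique if $e=1$, and it produces the moduli of $y^{(k-1)}$.

At stage $k$, write $z:=(y^{(k-1)})^*$, $j:=j_k$ and $w:=w_k$. For $k\ge2$, we have $2j\le j_{k-1}$ and $c_1+\dots+c_{k-1}\le4A/j_{k-1}=1/(2j)$. Hence, by (5.1), for every $k\ge1$,

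$$
0<z_i\le2/i,\qquad1\le i\le2j. \tag{5.2}
$$

Define $c=c_k$ by

$$
(2j+e)c-2\sum_{i=j+1}^{2j}z_i=w.
$$

The sum is at most $2$, so

$$
A\le(2j+e)c\le w+4,\qquad100/j\le c\le2A/j,\qquad z_{j+1}\le c/50. \tag{5.3}
$$

We obtain $v=y^{(k)}$ from $z$ by replacing $z_i$ with $c+z_i$ for $i\le j$, and with $c-z_i$ for $j<i\le2j$. If $e=1$, we also replace one zero with $c$. Call these $2j+e$ coordinates *raised*. The raised coordinates are at least $49c/50$, and the others are at most $c/50$. Thus the coefficient $c$ takes $v$ back to the moduli of $z$, and $\Gamma_v(c)=w$.

By Remark 5.1, it remains to compare $w$ with $\Gamma_v(s)$ when $s$ is a nonzero coordinate of $v$.

*Case 1: $s$ is not raised.* Then $s\le z_{2j}\le1/K$. The first $2j$ coordinates of both $z$ and $v$ are at least $s$, so

$$
\Gamma_v(s)=\Gamma_z(s)+es\le w_{k-1}+1/K<w.
$$

*Case 2: $s$ is raised and $s\le3c/2$.* The raised coordinates exceed $s/2$, and the others are smaller than $s/2$. Hence

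$$
\Gamma_v(s)=\sum_{\text{raised}}(v_i-|v_i-s|),
$$

and the same formula holds at $c$. Exactly $j$ raised coordinates lie on each side of $c$. So $c$ is a median of the raised coordinates, and is the only median if $e=1$. Thus $\Gamma_v(s)\le w$, with strict inequality if $e=1$ and $s\ne c$.

*Case 3: $3c/2<s\le4c$.* By (5.2), at most $20/c$ coordinates of $v$ exceed $1.1c$. Each of these contributes at most $4c$. Every other raised coordinate contributes at most $0.7c$, and the rest contribute nothing. By (5.3),

$$
\Gamma_v(s)\le80+0.7(w+4)<w.
$$

*Case 4: $s>4c$.* Only coordinates $c+z_i$ with $z_i>s/4$ contribute. There are at most $8/s$ of them, so $\Gamma_v(s)\le8<w$.

This completes stage $k$. Since $w_K=2A$, the lemma follows. ■

**THEOREM 5.1.** *For $n\ge2$, the relations* (1.3) *hold with absolute constants. Moreover, $\underline\gamma_m^1(\mathcal V_3)=0$ for $m\ge n$.*

*Proof.* By Remark 5.1, some realization annihilates a further coordinate at each step. This proves the last assertion. The upper estimates for the errors are contained in Theorem 2.1.

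For the lower estimates, let $y_N:=(1,1/2,\dots,1/N,0,\dots,0)$. Then $\|y_N\|_1\ge\ln(N+1)$. Also $W(y_N)\le2$, since at most $2/s$ coordinates exceed $s/2$. Moduli never increase, so every step applied to $y_n$ gains at most $2$. Therefore

$$
\underline\gamma_m^1(\mathcal V_3)\ge1-\frac{2m}{\ln n}\ge\exp\Big(-\frac{4m}{\ln n}\Big),\qquad m\le\tfrac14\ln n.
$$

Now let $m>\frac14\ln n$. Let $K_n$ be the largest integer $K$ with $2KL^{K-1}\le\max(2,\sqrt n)$. Then $K_n\ge1$ and $K_n\ge(\ln n)/C$. If $x$ is obtained from $y$ by $T$ applications of Lemma 5.1, comprising $m$ steps in all, then (5.1) gives

$$
\frac{\|x^m\|_1}{\|x\|_1}\ge\frac{\|y\|_1}{(2A)^T(1+\ln n)W(y)}. \tag{5.4}
$$

This holds for some realization if $e=0$, and for all realizations if $e=1$.

For $\overline\gamma_m^1$, take $e=0$ and $y=y_n$. For $\underline\gamma_m^1$ with $m<n/3$, take $e=1$ and $y=y_{n-m}$. In both cases we can use $K=K_n$ in every application except possibly the last. Then $T=\lceil m/K_n\rceil\le Cm/\ln n$, and the right side of (5.4) is at least $\exp(-Cm/\ln n)$.

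For $n/3\le m<n$, it suffices by monotonicity to prove that $\underline\gamma_{n-1}^1(\mathcal V_3)\ge\exp(-Cn/\ln n)$. Start from $y=(3,1,0,\dots,0)$. Here $W(y)=3$, and the unique greedy step leaves a residual of norm $1$. Apply Lemma 5.1 with $e=1$ for a total of $n-2$ steps. Use $K=1$ until there are at least $\sqrt n$ nonzero coordinates, and then use $K=K_n$, except possibly in the last application. This takes $T\le\sqrt n+1+n/K_n\le Cn/\ln n$ applications. As in (5.4),

$$
\underline\gamma_{n-1}^1(\mathcal V_3)\ge\frac1{3(2A)^T(1+\ln n)}\ge\exp\Big(-\frac{Cn}{\ln n}\Big).\qquad■
$$

## 6. ORTHOGONAL GREEDY APPROXIMATION IN $\ell_2^n$ FOR THE DICTIONARY $\mathcal V_3$

At each step, the *orthogonal greedy algorithm* chooses a nonzero $g\in\mathcal V_3$ maximizing $|\langle y,g\rangle|/\|g\|_2$, where $y$ is the current residual. The new residual is $x$ minus its orthogonal projection onto the span of all elements chosen so far. We denote the corresponding worst-case errors on $B_2^n$ by $\overline\gamma_m^{\,o}$ and $\underline\gamma_m^o$.

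This algorithm annihilates the vector of Example II in two steps. We therefore use blocks which present a new orthogonal sign pattern each time they are selected.

**THEOREM 6.1.** *For $1\le m\le n/8$,*

$$
\exp\Big(-\frac{Cm}{\ln(n/m)}\Big)\le\underline\gamma_m^o\le\overline\gamma_m^{\,o}\le\exp\Big(-\frac m{C\ln n}\Big),
$$

*with $C$ an absolute constant. If in addition $m\le n^{1-\epsilon}$, where $\epsilon>0$, the two exponents agree up to a factor depending only on $\epsilon$.*

*Proof.* An orthogonal step does at least as well as an $\ell_2$-greedy step from the same residual. The proof of Theorem 2.1 therefore gives the upper estimate.

For the lower estimate, put

$$
\lambda:=10^{-2},\qquad\eta:=2^{-20},\qquad\kappa:=\frac\eta{1-\eta}<10^{-6},\qquad\delta:=10^{-3}.
$$

Let $n_1$ be the least power of two with $n_1\ge m+2$, and let $n_k:=n_1\eta^{-2(k-1)}$. Disjoint blocks of sizes $n_1,\dots,n_K$ occupy at most $8m\eta^{-2(K-1)}$ coordinates. Take the largest $K$ for which this number is at most $n$. Then $K\ge1$ and $\ln(n/m)\le CK$.

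On block $k$, choose distinct rows $u_{k,0},\dots,u_{k,m+1}$ of the Walsh matrix of order $n_k$, extended by zero outside the block. The vectors $e_{k,t}:=u_{k,t}/\sqrt{n_k}$ are orthonormal. Define

$$
x:=\sum_{k=1}^K\sum_{t=0}^{m+1}\lambda^te_{k,t}.
$$

We prove the following by induction on $s\le m$, for every realization. After $s$ steps there are nonnegative integers $t_1,\dots,t_K$, with sum $s$ and differing by at most one, such that the chosen elements are multiples of

$$
h_{k,t}=e_{k,t}+\sum_{j<k}\eta^{k-j}e_{j,\sigma(j,k,t)},\qquad(k,t)\in\Lambda:=\{(k,t):t<t_k\}, \tag{6.1}
$$

where $\sigma(j,k,t)\in\{t,t+1\}$. This is trivial for $s=0$. Assume it for some $s$, put $\tau:=\min_kt_k$, and let $y$ be the residual.

*The form of the residual.* We use coordinates with respect to the $e_{k,t}$. Let $E$ be the matrix whose column $(k,t)$ is $h_{k,t}-e_{k,t}$ for $(k,t)\in\Lambda$, and zero otherwise. Its column sums are at most $\kappa$ and its row sums at most $2\kappa$. Hence its spectral norm is at most $1/2$. In the norm

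$$
\|v\|_{(\lambda)}:=\max_{k,t}\lambda^{-t}|v_{k,t}|,
$$

both $E$ and $E^T$ have norm at most $\kappa(1+1/\lambda)\le\delta$.

We have $y=x-z-Ez$ for some $z$ supported on $\Lambda$. Since $y$ is orthogonal to the vectors (6.1),

$$
y=-E^Ty,\quad z=x+E^Ty-Ez\quad\text{on }\Lambda;\qquad y=x-Ez\quad\text{off }\Lambda. \tag{6.2}
$$

Thus $Z:=\max(\|y\|_{(\lambda)},\|z\|_{(\lambda)})$ satisfies $Z\le1+2\delta Z$, and so $Z\le2$. It follows that

$$
|y_{k,t_k}-\lambda^{t_k}|\le2\delta\lambda^{t_k},\qquad\sum_{t>t_k}|y_{k,t}|\le0.03\,\lambda^{t_k}. \tag{6.3}
$$

Put $Y_t:=\max_k|y_{k,t}|\le2\lambda^t$. By (6.2), $|y_{k,t}|\le\kappa\max(Y_t,Y_{t+1})$ on $\Lambda$. For $t<\tau$, this applies to every $k$ and gives $Y_t\le\kappa Y_{t+1}$. Hence $Y_t\le2\kappa^{\tau-t}\lambda^\tau$ for $t<\tau$. Also, $|y_{k,\tau}|\le2\kappa\lambda^\tau$ if $(k,\tau)\in\Lambda$. Consequently,

$$
\sum_{t<t_k}|y_{k,t}|\le6\kappa\lambda^\tau\le6\delta\lambda^{t_k}. \tag{6.4}
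$$

We return to the standard coordinates. By (6.3) and (6.4), on block $k$ the vector $y$ has the signs of $u_{k,t_k}$, and

$$
0.9\,b_k\le|y_i|\le1.1\,b_k,\qquad b_k:=\lambda^{t_k}n_k^{-1/2}. \tag{6.5}
$$

Note that $b_{k+1}/b_k\le\eta/\lambda<10^{-4}$.

*The next element.* Let $s<m$, and let $g\in\{-1,0,1\}^n$ be the next element chosen, with $\langle y,g\rangle>0$. Put

$$
c:=\langle y,g\rangle/\|g\|_2^2,\qquad G:=c\langle y,g\rangle.
$$

Then $cg$ is a best one-term approximation to $y$, with gain $G$. Thus $g$ has the signs of $y$ on its support. This support contains every $i$ with $|y_i|>c/2$ and no $i$ with $|y_i|<c/2$. Comparing $g$ with $u_{j,\tau}$, where $t_j=\tau$, we find

$$
G\ge0.81\,\lambda^{2\tau}. \tag{6.6}
$$

Let $k$ be the last block meeting the support of $g$. Then $c\le2.2\,b_k$, and all earlier blocks lie in the support. The sum $S$ of the moduli in those earlier blocks satisfies $S\le1.1\,\kappa\lambda^\tau\sqrt{n_k}$.

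Suppose that part of block $k$ lies outside the support. Then $c\ge1.8\,b_k$, so all moduli in this block are at most $2c/3$. This gives

$$
\langle y,g\rangle\le S+\tfrac23c\|g\|_2^2=S+\tfrac23\langle y,g\rangle.
$$

Hence $G\le3Sc\le8\kappa\lambda^{2\tau}$, contrary to (6.6). Therefore $g=\sum_{j\le k}u_{j,t_j}$, and

$$
\sqrt G\le\langle y,g\rangle/\sqrt{n_k}\le1.1(\kappa\lambda^\tau+\lambda^{t_k}). \tag{6.7}
$$

Together with (6.6), this forces $t_k=\tau$. So $h:=g/\sqrt{n_k}$ has the form $h_{k,\tau}$ in (6.1), and the induction is complete.

*The decrease of the error.* Let $y'$ be the next residual, and let $d$ be the distance from $h$ to the span of the earlier elements. The updated matrix $E$ has spectral norm at most $1/2$, so $d\ge1/2$. By (6.7),

$$
\|y\|_2^2-\|y'\|_2^2=\langle y,h\rangle^2/d^2\le16\lambda^{2\tau}.
$$

All the updated $t_j$ are at most $\tau+1$, so (6.5) applied to $y'$ gives $\|y'\|_2^2\ge0.81\,K\lambda^{2\tau+2}$. Hence $\|y\|_2^2\le(1+C/K)\|y'\|_2^2$ at each of the first $m$ steps. Since $\ln(n/m)\le CK$, the lower estimate follows. ■
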